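\documentclass[10pt,conference,twocolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Rc}{R_{\mathrm{crit}}}
\newcommand{\bp}{\bar p}

\begin{document}
\title{Tight Anytime Exponents for Sequential Decoding of Random Time-Invariant Tree Codes on the Binary Symmetric Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Control over a noisy link calls for codes whose error probability falls exponentially with the decoding delay. Khina, Halbawi and Hassibi showed that random linear time-invariant tree codes have this property under sequential decoding, with an exponent due to Jelinek. We determine how far that exponent can be raised on the binary symmetric channel. For every rate and every Fano-metric bias between zero and capacity, we find the exact exponent of the ensemble-average error probability. When the bias is at least the cutoff rate, we also find the exponent of almost every individual code. This gives the best exponent that the stack algorithm, with these codes and this metric, can reach at finite mean computation. It matches the known maximum-likelihood guarantees up to a threshold rate, and falls to exactly half of Gallager's exponent as the rate approaches the cutoff rate. We also prove that sequential decoding attains the expurgated exponent on binary-input symmetric channels, as those authors anticipated.
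\end{abstract}

\allowdisplaybreaks

\section{Introduction}

When an unstable plant is observed through a noisy link, a decoding mistake does damage that grows exponentially until it is corrected. The probability that a mistake survives for $d$ steps must therefore fall exponentially in $d$. Sahai and Mitter~\cite{SM} called this requirement anytime reliability, and showed that its exponent governs which plants can be stabilized. The codes that meet it are close relatives of Schulman's tree codes~\cite{Schulman}.

Sukhavasi and Hassibi~\cite{SH} proved that a random linear time-invariant (LTI) tree code is anytime reliable under maximum-likelihood (ML) decoding. It attains Gallager's exponent $E_G$ and, at low rates, the expurgated exponent $E_X$. Since ML decoding is too costly, Khina, Halbawi and Hassibi~\cite{KHH} replaced it by sequential decoding with the Fano metric. For a metric bias $B$ below the cutoff rate $R_0$ they obtained Jelinek's exponent $E_J$~\cite{JelBook}, which is in general smaller than $E_G$. They also suggested that expurgation might improve it.

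This leaves open how much of the loss belongs to the decoder and how much to the analysis. For time-varying ensembles, upper bounds on error probability and computation are known for other biases too~\cite{Jel74,JZ,SP,PS}. Among converse results, ensemble tightness was proved for ML decoding of block codes~\cite{Gal73}, and the bounds of~\cite{JB,Arikan} concern computation alone. We know of no matching lower bound on the error probability of a sequentially decoded LTI code. Branching-process and second-moment arguments do not carry over directly, because incorrect paths are strongly dependent. With one input bit per step, a single incorrect path determines the entire code.

In this work we prove such a lower bound for the binary symmetric channel (BSC). For rates and biases between zero and capacity we obtain:
\begin{itemize}
\item the exact ensemble-average exponent (Theorem~\ref{t:avg});
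\item the exact exponent of almost every code when $B\ge R_0$, and in part of the range $B<R_0$ (Theorem~\ref{t:as});
\item the best exponent of the stack algorithm, over all these biases, at finite mean computation (Theorem~\ref{t:best}).
\end{itemize}
We also show that the bias $R_0$ attains $E_X$ on every binary-input symmetric channel with finitely many outputs (Theorem~\ref{t:ex}).

The upper bounds on error probability and computation refine the classical Chernoff and expurgation arguments~\cite{GalBook,Jel74,BF}. For the lower bounds we plant an incorrect path in the code, in the spirit of the size-biased trees of~\cite{LPP}. We then show that every path which starts correctly loses to the planted one.

\section{Problem Setup}

Fix $1\le k<n$ and let $R=k/n$. At time $t$ the encoder receives $b_t\in\mathbb Z_2^k$ and sends the \emph{branch}
\[
c_t=G_tb_1+G_{t-1}b_2+\dots+G_1b_t\in\mathbb Z_2^n .
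\]
In the LTI ensemble, $G_1$ is a fixed $n\times k$ matrix of rank $k$, and $G_2,G_3,\dots$ are independent and uniform. Let $\cC_t$ be the set of codewords of $t$ branches. We use two facts.
\begin{enumerate}
\item[(L1)] The words of $\cC_t$ that vanish on the first $j$ branches are the delayed words of $\cC_{t-j}$. Hence the continuations of any codeword by $m$ branches form a coset of $\cC_m$.
\item[(L2)] Given $G_1,\dots,G_j$ and $c\in\cC_j$ with $c_1\ne0$, a fixed string of $r$ branches continues $c$ with probability $2^{-(n-k)r}$. Indeed, each new branch contains a fresh uniform term $G_ib_1$.
\end{enumerate}
So if the first nonzero branch of a fixed word $c$ is $c_j$, then
\begin{equation}\label{e:mem}
\Pr(c\in\cC_t)=2^{-(n-k)(t-j)}\,\mathbf 1\{c_j\in\operatorname{im}G_1\}.
\end{equation}

The channel is memoryless, binary-input and output-symmetric (MBIOS), with finitely many outputs and transition probabilities $w_0(z),w_1(z)$. Put $\bar w=(w_0+w_1)/2$. The Fano metric with bias $B>0$ gives the input $x$ the score $\log(w_x(z)/\bar w(z))-B$. Logarithms are binary. By symmetry, we describe each path by its difference from the transmitted path, and compute as if zero were sent. Let $M_i(c)$ be the total score of the first $i$ branches of $c$.

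The stack algorithm repeatedly replaces the stored node of largest metric by its children. Its decision $\hat c$ at time $t$ is the first node of depth $t$ to reach the top. Our error analysis uses only the following property. There is a constant $\Delta\ge0$ such that, whenever $c\in\cC_t$ first differs from $\hat c$ in branch $j$,
\begin{equation}\label{e:dec}
\min_{j\le i\le t}M_i(\hat c)\ \ge\ \min_{j\le i\le t}M_i(c)-\Delta .
\end{equation}
The stack algorithm has $\Delta=0$, however ties are broken: when a prefix of $\hat c$ of depth at least $j$ is on top, a prefix of $c$ of depth in $[j,t]$ is in the stack. For the Fano algorithm, let $\hat c$ be the first accepted node of depth $t$. Then \eqref{e:dec} holds with both minima starting at $j-1$ and $\Delta$ the threshold spacing~\cite{Geist}. A branch adds at most $n$ to the metric, so \eqref{e:dec} itself holds after increasing $\Delta$ by $n$.

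\begin{defn}
For a given code, let $P_e(d)$ be the supremum, over messages and times $t>d$, of the probability that one of $b_1,\dots,b_{t-d}$ is decoded wrongly at time $t$. The \emph{anytime exponent} of the code is
\[
\beta=\liminf_{d\to\infty}-\tfrac1{nd}\log P_e(d).
\]
\end{defn}
Summing over the position of the first error shows that this is also the exponent of the first-error probabilities used in~\cite{KHH}.

\section{Preliminaries: Exponents and the Fano Metric}

\subsection{Known Exponents}

Let $E_0$ be Gallager's function, $Z=\sum_z\sqrt{w_0(z)w_1(z)}$, and $R_0=1-\log(1+Z)$. The exponents mentioned above are
\begin{align*}
E_G(R)&=\max_{0\le\rho\le1}\,[E_0(\rho)-\rho R],\\
E_X(R)&=\sup_{\rho\ge1}\rho\,[1-R-\log(1+Z^{1/\rho})],\\
E_J(B,R)&=\max_{0\le\rho\le1}\tfrac{\rho}{1+\rho}[E_0(\rho)+B-(1+\rho)R].
\end{align*}

Except in Theorem~\ref{t:ex}, the channel is a BSC with crossover probability $p\in(0,\frac12)$ and capacity $C=1-h(p)$, where $h$ is the binary entropy. We then assume $0<R<C$ and $0<B<C$. Write $\bp=1-p$, $u*v=u+v-2uv$, and
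\[
L=\log\frac{\bp}{p},\qquad q_\lambda=\frac1{1+2^{\lambda L}} .
\]
Define $\delta\in(p,\frac12)$ by $h(\delta)=1-R$. Let $D(\gamma)$ be the divergence of $\Ber(\gamma)$ from $\Ber(p)$. Note that $h'(q_\lambda)=\lambda L$.

The critical rate is $\Rc=1-h(q_{1/2})$. It is standard~\cite{GalBook,BF} that $E_G(R)=D(\delta)$ for $R\ge\Rc$, and that
\begin{equation}\label{e:EX}
E_X(R)=h(\delta)-h(\omega)-\omega\log Z,
\end{equation}
where $\omega=\max\{\delta,Z/(1+Z)\}$.

\subsection{The Exponent of the Sequential Decoder}

Let $e$ be the noise word and $|\cdot|$ the Hamming weight. A path $c$ of $N$ symbols has metric
\[
L(\tau N-|c+e|),\qquad \tau=p+(C-B)/L .
\]
The function $\Lambda(\lambda)=\log(\bp+p2^{\lambda L})$ is strictly convex, with $\Lambda(0)=0$ and $\Lambda'(0)<L\tau<\Lambda(1)$. So there is a unique $\theta\in(0,1)$ with
\begin{equation}\label{e:theta}
\Lambda(\theta)=\theta L\tau .
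\end{equation}
It decreases continuously from $1$ to $0$ as $B$ goes from $0$ to $C$, and equals $\frac12$ at $B=R_0$. Put $\alpha=\Lambda'(\theta)/L=q_{1-\theta}$. Then $\tau<\alpha<\frac12$ and $D(\alpha)=\theta L(\alpha-\tau)$. For $0\le\gamma\le\frac12$ define
\begin{align}
\Phi_B(\gamma)&=\Big(\max_{\theta\le\lambda\le1}[\lambda L\gamma-\Lambda(\lambda)]\Big)^+\label{e:Phi}\\
&=\begin{cases}
0,&\gamma\le\tau,\\
\theta L(\gamma-\tau),&\tau\le\gamma\le\alpha,\\
D(\gamma),&\gamma\ge\alpha .
\end{cases}\notag
\end{align}
By \eqref{e:Phi}, $\Phi_B$ is continuous and nondecreasing in $B$. Our exponent is
\begin{equation}\label{e:ES}
E_S(B,R)=\min_{0\le\gamma\le\delta}\,[h(\delta)-h(\gamma)+\Phi_B(\gamma)] .
\end{equation}
The function being minimized is convex, and differentiation gives the minimizer
\[
\gamma^*=\min\big\{\delta,\ \max\{\tau,\ q_{\max(\theta,1/2)}\}\big\}.
\]

Here $h(\delta)-h(\gamma)$ is the cost of having an incorrect path at relative distance $\gamma$ from the received word. To defeat the ML decoder, the noise must also have density $\gamma$ over the whole delay. To defeat a sequential decoder, a shorter burst of density $\alpha$ may suffice, since the decoder abandons the correct path before seeing it recover. This accounts for the linear piece of $\Phi_B$.

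\section{Upper Bounds on the Error Probability}

For a given code, let $F_r$ be the probability that some $c\in\cC_r$ with $c_1\ne0$ satisfies $M_r(c)\ge\min_{1\le j\le r}M_j(0)-\Delta$. By (L1) and \eqref{e:dec},
\begin{equation}\label{e:F}
P_e(d)\le\sum_{r>d}F_r .
\end{equation}

\begin{thm}\label{t:up}
On the BSC, $\E F_r\le(nr+1)2^{n+\Delta}2^{-nrE_S(B,R)}$. Consequently $\beta\ge E_S(B,R)$ for almost every code.
\end{thm}

\begin{proof}
Let $N=nr$. For $\theta\le\lambda\le1$ the process $2^{-\lambda M_j(0)}$ is a submartingale. Doob's inequality and \eqref{e:Phi} give
\[
\Pr\Big(\min_{j\le r}M_j(0)\le\Delta-LN(\gamma-\tau)\Big)\le2^{\Delta-N\Phi_B(\gamma)} .
\]
Hence all words with $|c+e|\ge\delta N$ together contribute at most $2^{\Delta-N\Phi_B(\delta)}$. Now let $\gamma<\delta$. For any fixed $e$, \eqref{e:mem} shows that a codeword with $c_1\ne0$ and $|c+e|=\gamma N$ exists with probability at most $2^{n-N(h(\delta)-h(\gamma))}$. Multiply by the displayed bound and sum over $\gamma$. The last claim follows from \eqref{e:F}, Markov's inequality and the Borel--Cantelli lemma.
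\end{proof}

The next theorem confirms the suggestion that closes~\cite{KHH}.

\begin{thm}\label{t:ex}
On any MBIOS channel, if $R<R_0\le B$, then $\beta\ge E_X(R)$ for almost every code.
\end{thm}

\begin{proof}
We have
\[
F_r\le2^{\Delta/2}\sum_{j=1}^r\ \sum_{c\in\cC_r,\,c_1\ne0}\E\,2^{(M_r(c)-M_j(0))/2},
\]
where the expectation is over the noise and factors over symbols. In the first $j$ branches, a zero of $c$ contributes $1$ and a one contributes $Z$. In later branches the symbol $x$ contributes $A_x=2^{-B/2}\sum_zw_0\sqrt{w_x/\bar w}$. By output symmetry and the Cauchy--Schwarz inequality,
\begin{align*}
A_0+A_1&=2^{-B/2}\sum_z\sqrt{\bar w}\,(\sqrt{w_0}+\sqrt{w_1})\\
&\le2^{-B/2}\sqrt{2(1+Z)}\le1+Z,\\
A_1&=2^{-B/2}\sum_z\sqrt{w_0w_1}\,\frac{\sqrt{w_0}+\sqrt{w_1}}{2\sqrt{\bar w}}\le Z .
\end{align*}
Fix $\rho\ge1$. Since $u^{1/\rho}$ is increasing and concave, and $A_1\le Z\le1$,
\[
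A_0^{1/\rho}+A_1^{1/\rho}\le(1+Z-A_1)^{1/\rho}+A_1^{1/\rho}\le1+Z^{1/\rho}.
\]
Use subadditivity of $u^{1/\rho}$, and average over codes by \eqref{e:mem}:
\[
\E F_r^{1/\rho}\le r\,2^{n+\Delta}\big[2^{R-1}(1+Z^{1/\rho})\big]^{nr}.
\]
Almost surely, $F_r^{1/\rho}$ is at most $r^2$ times this bound for all large $r$. Apply \eqref{e:F} and take the supremum over rational $\rho$.
\end{proof}

\section{Planting a Path in a Time-Invariant Code}

Let $m\to\infty$. We cut the first $t=m(m+1)$ branches into \emph{blocks} $0,1,\dots,m$, each with $m$ branches and $\ell=nm$ symbols. Superscripts index blocks. Put $N=m\ell$ and $V=\cC_m$. The subspace $V$ has $2^{\ell h(\delta)}$ cosets.

\subsection{One Block}

The following lemma is a causal version of the leftover hash lemma~\cite{ILL}.

\begin{lem}\label{l:hash}
Let $(X,Y)$ be a pair of bits whose law has full support. Let the words $x,y\in\mathbb Z_2^\ell$ consist of independent copies of this pair, except that the first $\sigma$ branches of $y$ are replaced by fair bits. Here $\sigma\in\{0,\lceil\sqrt m\rceil\}$, and $(x,y)$ is independent of $V$. Let $\pi$ be the law of $y$ given $x$.
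\begin{enumerate}
\item[(a)] With probability $1-O(m^{-2})$,
\[
\log\pi(y+V)\le-\ell\min\{H(Y|X),h(\delta)\}+O(\ell^{2/3}).
\]
\item[(b)] If $\sigma>0$ and $H(Y|X)>h(\delta)$, then
\[
\E\log\big[2^{\ell h(\delta)}\pi(y+V)\big]\le2^{-\Omega(\sqrt m)} .
\]
\end{enumerate}
\end{lem}

Taking $X$ independent of $Y$ gives the unconditional versions.

\begin{proof}
Fix $x,y$ and put $U_j=2^{n+(n-k)j}\pi(y_1,\dots,y_j)$, where subscripts index branches. We claim that
\begin{equation}\label{e:hash}
2^{\ell h(\delta)}\,\E_V\pi(y+V)\le1+\sum_{j=\sigma}^mU_j .
\end{equation}
Group the words of $\mathbb Z_2^\ell$ by the first branch $j$ in which they differ from $y$, and apply \eqref{e:mem}. A group with $j\le\sigma$ contributes $(2^k-1)2^{-kj}$ to the left side, and these terms sum to at most $1$. A group with $j>\sigma$ contributes at most $U_{j-1}$. The word $y$ contributes at most $U_m$. This proves \eqref{e:hash}.

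By Hoeffding's inequality, with probability $1-O(m^{-2})$ we have $\log\pi(y_1,\dots,y_j)\le-njH(Y|X)+\ell^{2/3}$ for all $j$. Insert this in \eqref{e:hash} and apply Markov's inequality over $V$, losing a factor $m^2$. This proves (a).

For (b), take $s\in(0,1]$ small enough that $\E(2^{1-R}\Pr(Y|X))^s<1$. The corresponding factor for a fair bit is $2^{-Rs}<1$. So $\E U_j^s$ decays exponentially in $j$. Now apply Jensen's inequality over $V$, then \eqref{e:hash}, and then $\ln(1+\sum U_j)\le s^{-1}\sum U_j^s$.
\end{proof}

\subsection{The Planted Law}

A \emph{design} consists of a number $\xi\in(0,1]$ and two full-support laws $J_1,J_2$ for $(X,Y)$, with the same value $\gamma$ of $\Pr(Y=1)$. Write $a_i=J_i(X=1)$, $\xi_1=\xi$, $\xi_2=1-\xi$, and
\[
K_0=\sum_i\xi_iD(a_i),\quad
K_1=\sum_i\xi_i\big(h(\delta)-H_{J_i}(Y|X)\big)^+ .
\]
The \emph{cost} of the design is $K=K_0+K_1$. The design is \emph{spread} if $H_{J_i}(X+Y)>h(\delta)$ whenever $\xi_i>0$, with addition modulo $2$.

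Let $P$ be the true law of the code $G=(G_2,\dots,G_t)$ and the noise $e$. We define a new law $Q$. Draw $G_2,\dots,G_m$ and $e^0$ as under $P$. Let $c^0\in V$ encode a fixed message with $b_1\ne0$. Then, for $i=1,\dots,m$:
\begin{enumerate}
\item Independently of the past, draw $(e^i,f^i)$ symbol by symbol, from $J_1$ if $i\le\xi m$ and from $J_2$ otherwise. Replace the first $\lceil\sqrt m\rceil$ branches of $f^i$ by fair bits.
\item Set $c^i=e^i+f^i$. Draw $G_{im+1},\dots,G_{(i+1)m}$ uniformly, conditioned on $(c^0,\dots,c^i)$ being a codeword.
\end{enumerate}
Thus $c$ is an incorrect path, and $f$ marks its disagreements with the received word. By (L2), whenever $c\in\cC_t$,
\begin{equation}\label{e:Q}
Q(G,e,f)=P(G)\,Q(e)\prod_{i=1}^m2^{\ell h(\delta)}Q(f^i|e^i).
\end{equation}

Call $e$ or $f$ \emph{typical} if its weight in each of the blocks $1,\dots,m$ is within $\ell^{2/3}$ of its mean under $Q$. Let $\cT$ be the event that both are typical and that the bound in Lemma~\ref{l:hash}(a) holds for every $(e^i,f^i)$. A union bound gives $Q(\cT)\to1$. For typical $e$,
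\begin{equation}\label{e:noise}
Q(e)\le2^{NK_0+o(N)}P(e).
\end{equation}

\begin{lem}\label{l:Q}
Uniformly in $(G,e)$,
\begin{equation}\label{e:dens}
Q(G,e,\cT)\le2^{NK_1+o(N)}P(G)\,Q(e).
\end{equation}
If the design is spread, the total variation distance between the laws of $G$ under $Q$ and $P$ tends to zero.
\end{lem}

\begin{proof}
Define a law $Q'$ as follows. Draw $(G,e)$ from $P(G)Q(e)$. Then draw each $f^i$ in turn from $Q(\cdot|e^i)$, conditioned on $e^i+f^i$ continuing the codeword built so far. By (L1) and \eqref{e:Q},
\[
\frac{Q(G,e,f)}{Q'(G,e,f)}=\prod_{i=1}^m2^{\ell h(\delta)}Q(f^i+V\,|\,e^i).
\]
On $\cT$ this is at most $2^{NK_1+o(N)}$. Summing over $f$ gives \eqref{e:dens}.

Next let $\pi_i$ be the law of $c^i$ under $Q$. Define $Q''$ by drawing $G$ from $P$, and then each $c^i$ from $\pi_i$ conditioned on continuing the codeword. As above,
\[
\frac{Q(G,c)}{Q''(G,c)}=\prod_{i=1}^m2^{\ell h(\delta)}\pi_i(c^i+V).
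\]
For a spread design, Lemma~\ref{l:hash}(b) bounds the divergence of $Q$ from $Q''$ by $m2^{-\Omega(\sqrt m)}$. Pinsker's inequality completes the proof.
\end{proof}

\subsection{Forcing an Error}

It is not enough for the planted path to beat the correct one. The decoder might prefer a third path that leaves the correct one much later. The next lemma excludes this.

\begin{lem}\label{l:err}
Let $\eta\in(0,1)$. Consider a design in which $a=a_1$ satisfies
\begin{equation}\label{e:dip}
\xi(a-\tau)>(\gamma-\tau)^+ ,
\end{equation}
and suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $\xi\le\eta$;
\item[(ii)] $a<\delta$;
\item[(iii)] $\tau\le\gamma<\delta\le a$, and $J_1,J_2$ are product laws.
\end{enumerate}
Then $\limsup_d-\frac1{nd}\log\E P_e(d)\le K/(1-\eta)$. If the design is spread, then also $\beta\le K/(1-\eta)$ for almost every code.
\end{lem}

\begin{proof}
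Write $\underline M(v)=\min_{1\le i\le t}M_i(v)$ and $m_1=\lfloor\xi m\rfloor$. Let $\cS$ be the set of words of $\cC_t$ that vanish on blocks $0,\dots,\lfloor\eta m\rfloor$. Let $\cE$ be the event that some codeword with nonzero first branch has $\underline M$ greater than $\Delta+\max_{v\in\cS}\underline M(v)$. By \eqref{e:dec}, $\hat c\notin\cS$ on $\cE$. Therefore
\begin{equation}\label{e:E}
P_e(d)\ge P(\cE\,|\,G)\qquad\text{for }d\le(1-\eta)m^2 .
\end{equation}

We first show that $Q(\cE)\to1$. On $\cT$, the planted path has $\underline M(c)\ge-LN(\gamma-\tau)^+-o(N)$. Say that a word \emph{dips} if its distance from $e$ on blocks $1,\dots,m_1$ is at least $\xi aN-o(N)$, for a fixed choice of the error term. Its metric at the end of block $m_1$ is then at most $-LN\xi(a-\tau)+o(N)$. By \eqref{e:dip}, it loses to $c$ by a margin linear in $N$. If $e$ is typical, every word that vanishes through block $m_1$ dips. This settles case (i).

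\emph{Case (ii).} We show that, with probability tending to one, all codewords with $v^0=0$ dip. Let $\pi=\Ber(a)^\ell$. For $0\le i\le m_1$ put
\[
S_i=\sum_{\substack{v\in\cC_{(i+1)m}\\ v^0=0}}\ \prod_{j=1}^i\frac{\pi(v^j+e^j)}{\pi(V+e^j)} .
\]
By (L1), the words in this sum are determined by $G_1,\dots,G_{im}$. Under $Q$, these matrices are drawn \emph{before} $e^i$. The continuations of a given prefix into block $i$ thus form a coset $O$ of $V$ that is fixed by the past. Averaging over $e^i$ gives
\[
\E\,\frac{\pi(O+e^i)}{\pi(V+e^i)}=\sum_{\text{cosets }U}\pi(O+U)=1 .
\]
Hence $\E S_{m_1}=S_0=1$, and $S_{m_1}\le m$ with probability at least $1-1/m$.

By Lemma~\ref{l:hash}(a) with $\sigma=0$, with probability tending to one every denominator is at most $2^{-\ell h(a)+o(\ell)}$. On both events, every $v$ in the sum satisfies
\[
\prod_{j\le m_1}\pi(v^j+e^j)\le2^{-\xi Nh(a)+o(N)} .
\]
Since $a<\frac12$, this says that $v$ dips.

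\emph{Case (iii).} Here $K_1=h(\delta)-h(\gamma)$. By strict concavity of $h$,
\[
g=h'(\gamma)(a-\gamma)-K_1>0 .
\]
Fix $0<\kappa<\eta g/h'(\gamma)$. Let $\cA$ be the event that some $v\in\cS$, nonzero on blocks $1,\dots,m_1$, has $|v+e|\le(\gamma+\kappa)N$. On $\cT\setminus\cA$, each $v\in\cS$ either dips or ends with metric at most $-LN(\gamma-\tau+\kappa)+o(N)$. So it suffices to prove $Q(\cA\cap\cT)\to0$.

Fix a typical $e$ and the position of the first nonzero branch of $v$. It lies in block $um$ for some $u\in[\eta,\xi]$. Before that branch, $v+e$ has weight $uaN+o(N)$. Its remaining $N'=(1-u)N+o(N)$ symbols must have weight at most $\nu=(\gamma+\kappa-ua)N+o(N)$. Comparison with $\Ber(\gamma)^{N'}$ shows that there are at most
\[
2^{N'h(\gamma)+h'(\gamma)(\nu-\gamma N')}
\]
such words. By \eqref{e:mem}, each gives a codeword with probability at most $2^{n-N'h(\delta)}$. Summing over positions,
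\[
P(\cA\,|\,e)\le2^{-N(K_1+\eta g-\kappa h'(\gamma))+o(N)} .
\]
Now \eqref{e:dens} gives $Q(\cA\cap\cT)\to0$.

\emph{Conclusion.} In all cases $Q(\cE\cap\cT)\to1$. By \eqref{e:noise} and \eqref{e:dens}, $P(\cE)\ge2^{-NK-o(N)}$. Given $d$, take the least $m$ allowed in \eqref{e:E}. This proves the first assertion.

For the second, fix $\epsilon>0$ and let $\cG$ be the set of codes with $P(\cE|G)<2^{-N(K+\epsilon)}$. The same two bounds give $Q(\cE\cap\cT\cap\cG)\le2^{-\epsilon N+o(N)}$, so $Q(\cG)\to0$. For a spread design, Lemma~\ref{l:Q} yields $P(\cG)\to0$. Almost every code therefore lies outside $\cG$ for infinitely many $m$, and \eqref{e:E} applies.
\end{proof}

\section{Exact Anytime Exponents}

\begin{thm}\label{t:avg}
On the BSC, for all $R,B\in(0,C)$ and every decoder satisfying \eqref{e:dec},
\[
\lim_{d\to\infty}-\tfrac1{nd}\log\E P_e(d)=E_S(B,R).
\]
\end{thm}

\begin{proof}
One direction is Theorem~\ref{t:up} with \eqref{e:F}. For the other, fix $\gamma\in(0,\delta)$. Take $J_1=\Ber(a)\times\Ber(\gamma)$ and $J_2=\Ber(p)\times\Ber(\gamma)$, so that $K=h(\delta)-h(\gamma)+\xi D(a)$. Choose $a$ and $\xi$ as follows.
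\begin{itemize}
\item If $\gamma\le\tau$, take $a=\frac12$ and $\xi=\eta$.
\item If $\tau<\gamma<\alpha$, take $a=\alpha$ and let $\xi\downarrow(\gamma-\tau)/(\alpha-\tau)$.
\item If $\gamma\ge\alpha$, take $\xi=1$ and let $a\downarrow\gamma$.
\end{itemize}
Each choice satisfies \eqref{e:dip}. The first falls under case (i) of Lemma~\ref{l:err}. The others fall under (ii) or (iii), according to whether $a<\delta$. Letting also $\eta\to0$, we get $\xi D(a)\to\Phi_B(\gamma)$ in each case. Taking the infimum over $\gamma$ gives \eqref{e:ES}.
\end{proof}

To compare with~\cite{KHH}, let $B<R_0$ and $E_S>0$. For $\rho\in(0,1]$, the term maximized in $E_J$ equals
\[
\min_{0\le\gamma\le1}\big[\rho(h(\delta)-h(\gamma))+\tfrac{\rho}{1+\rho}L(\gamma-\tau)\big],
\]
with the minimum attained only at $q_{1/(1+\rho)}$. Since $\theta>\frac12$, the bracket at $\gamma^*$ is at most $E_S$, with equality only if $\gamma^*=\tau$ and $\rho=1$. Hence $E_J<E_S$, except possibly at the one bias for which $\tau=q_{1/2}$.

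A control system uses a single code, and at low rates the ensemble average is dominated by rare bad codes. We therefore turn to individual codes.

\begin{thm}\label{t:as}
On the BSC, fix $R,B\in(0,C)$ and a decoder satisfying \eqref{e:dec}. For almost every code:
\begin{enumerate}
\item[(a)] $\beta\le\Phi_B(\delta)$, and $\beta\le E_X(R)$ if $R<\Rc$;
\item[(b)] $\beta=E_S(B,R)$ if $p*\gamma^*\ge\delta$;
\item[(c)] if $B\ge R_0$, then
\[
\beta=\begin{cases}E_X(R),&R<\Rc,\\ \Phi_B(\delta),&R\ge\Rc .\end{cases}
\]
\end{enumerate}
\end{thm}

\begin{proof}
The designs in the proof of Theorem~\ref{t:avg} have $p<a\le\frac12$, so they are spread when $p*\gamma>\delta$. For such $\gamma<\delta$, Lemma~\ref{l:err} gives $\beta\le h(\delta)-h(\gamma)+\Phi_B(\gamma)$ almost surely. Letting $\gamma\uparrow\delta$ proves the first bound in (a). Under the hypothesis of (b) we may instead let $\gamma\to\gamma^*$, and Theorem~\ref{t:up} gives equality.

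Now let $R<\Rc$, and take $\omega$ as in \eqref{e:EX}. Let $J$ be the law under which $X+Y\sim\Ber(\omega)$, with $X\sim\Ber(p)$ given $X=Y$, and $X\sim\Ber(\frac12)$ given $X\ne Y$. Both marginals have mean $a_0=p(1-\omega)+\omega/2$.

We claim that $a_0<\delta$. If $\omega=Z/(1+Z)$, then $a_0=q_{1/2}<\delta$. If $\omega=\delta$, then $p(1-\delta)\le p\delta/Z<\delta/2$, since $Z>2p$. It follows that $H_J(Y|X)<h(\delta)$, so the cost of $J$ alone is
\begin{multline*}
D(a_0)+h(\delta)-H_J(Y|X)\\
=h(\delta)-h(\omega)-\omega\log Z=E_X(R).
\end{multline*}

Increase both $\omega$ and $\Pr(X=1\,|\,X\ne Y)$ slightly. The new law $J'$ has $H(X+Y)>h(\delta)$, and the means $a$ of $X$ and $\gamma$ of $Y$ satisfy $\gamma<a<\delta$. If $\gamma>\tau$, apply case (ii) of Lemma~\ref{l:err} with $\xi=1$ and $J_1=J_2=J'$. Otherwise apply case (i) with $\xi=\eta$, $J_1=\Ber(\frac12)\times\Ber(\gamma)$ and $J_2=J'$. Both designs are spread. Letting $\eta\to0$ and $J'\to J$ completes (a).

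For (c), use Theorem~\ref{t:ex} and (a) when $R<\Rc$. When $R\ge\Rc$ we have $\gamma^*=\delta$, and (b) applies.
\end{proof}

The identity
\begin{equation}\label{e:id}
L(\delta-\tau)=D(\delta)+B-R
\end{equation}
makes (c) explicit. At the bias $B=R_0$ recommended in~\cite{KHH}, and for $\Rc\le R\le R_0$, almost every code has
\[
\beta=\tfrac12\big[E_G(R)+R_0-R\big].
\]

\section{Reliability at Finite Mean Computation}

Above the critical rate, a bias larger than $R_0$ can raise the exponent, but it also widens the search. Let $W_i$ be the number of nodes that the stack algorithm ever extends among the paths whose first error is in branch $i$. For a given code, let $\overline W$ be the supremum of $\E W_i$ over $i$ and over messages. Put
\begin{align*}
Z_\theta&=p^\theta\bp^{\,1-\theta}+p^{1-\theta}\bp^{\,\theta},\\
R_W(B)&=1-\log(1+Z_\theta).
\end{align*}
As $B$ goes from $R_0$ to $C$, $R_W(B)$ decreases continuously from $R_0$ to $0$. By \eqref{e:theta},
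\begin{equation}\label{e:Z}
2^{\theta L\tau}(1+2^{-\theta L})=1+Z_\theta .
\end{equation}

\begin{thm}\label{t:W}
On the BSC, let $R_0\le B<C$. For almost every code, $\overline W<\infty$ if $R<R_W(B)$, and $\overline W=\infty$ if $R>R_W(B)$.
\end{thm}

\begin{proof}
\emph{Finite case.} Measure depths and metrics from the root of the incorrect subtree. A node $c$ of depth $r$ is extended only if $M_r(c)\ge M_j(0)$ for some $j\ge1$. This has probability at most $\sum_{j=1}^r\E\,2^{\theta(M_r(c)-M_j(0))}$. Here the last term covers all $j\ge r$, by the maximal inequality for the martingale $2^{-\theta M_j(0)}$.

Sum over all binary words $c$. Every symbol contributes a factor $1+Z_\theta$: directly in the first $j$ branches, and by \eqref{e:Z} after them. Thus \eqref{e:mem} gives
\[
\E\overline W\le2^n\sum_{r\ge1}r\,2^{-nr(R_W(B)-R)}<\infty .
\]

\emph{Infinite case.} Put $\gamma=q_\theta$, so that $\gamma\ge\alpha>\tau$. By \eqref{e:Z},
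\begin{equation}\label{e:gap}
h(\gamma)-h(\delta)-\theta L(\gamma-\tau)=R-R_W(B)>0 .
\end{equation}
Hence $\gamma>\delta$, and the design with $\xi=1$ and $J_1=J_2=\Ber(\alpha)\times\Ber(\gamma)$ is spread. Let $T(G)$ be the sum of $P(e)$ over all typical pairs $(e,f)$ for which $c\in\cC_t$. By \eqref{e:Q} and \eqref{e:noise},
\[
Q(G,\cT)\le P(G)\,T(G)\,2^{N(h(\delta)-h(\gamma)+D(\alpha))+o(N)} .
\]
By Lemma~\ref{l:Q}, $Q(G,\cT)\ge P(G)/2$ on a set of codes whose $P$-probability tends to one. Consider a code in this set with $\overline W<\infty$.

All $W_i$ are then almost surely finite, so every correct node is eventually extended. Therefore $c$ is extended whenever the correct path falls below $\underline M(c)$. For a typical pair, it suffices that the correct path fall by a further $LN(\gamma-\alpha)+o(N)$ after time $t$.

The martingale $2^{-\theta M_j(0)}$ tends to zero, and one branch lowers the metric by at most $nL$. By optional stopping, a fall of more than $u\ge0$ has probability at least $2^{-\theta(u+nL)}$. Using $D(\alpha)=\theta L(\alpha-\tau)$ and \eqref{e:gap},
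\[
\overline W\ge T(G)\,2^{-\theta LN(\gamma-\alpha)-o(N)}\ge2^{N(R-R_W(B))-o(N)} .
\]
Letting $m\to\infty$ shows that the codes with $\overline W<\infty$ form a null set.
\end{proof}

For $0<R<R_0$, let $B_R\in(R_0,C)$ solve $R_W(B_R)=R$. Let $\theta_R$ and $\alpha_R$ be the corresponding values of $\theta$ and $\alpha$. As $R$ increases to $R_0$, $\alpha_R$ increases to $q_{1/2}$. Meanwhile $\delta$ decreases, and equals $q_{1/2}$ at $\Rc$. So there is a unique $R^\dagger\in(\Rc,R_0)$ at which $\alpha_R=\delta$. Define
\[
E^\star(R)=\begin{cases}
E_X(R),&R<\Rc,\\
E_G(R),&\Rc\le R\le R^\dagger,\\
\theta_R[E_G(R)+B_R-R],&R^\dagger<R<R_0 .
\end{cases}
\]

\begin{thm}\label{t:best}
Consider the stack algorithm with the Fano metric on the BSC, and let $0<R<R_0$.
\begin{enumerate}
\item[(a)] For each $B\in(0,C)$, almost every code has $\overline W=\infty$ or $\beta\le E^\star(R)$.
\item[(b)] For each $\epsilon>0$ there is a bias at which almost every code has $\overline W<\infty$ and $\beta\ge E^\star(R)-\epsilon$.
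\item[(c)] $E^\star(R)<E_G(R)$ for $R>R^\dagger$, and $E^\star(R)/E_G(R)\to\frac12$ as $R\uparrow R_0$.
\end{enumerate}
\end{thm}

\begin{proof}
For $R<\Rc$, part (a) is contained in Theorem~\ref{t:as}(a). Part (b) holds with $B=R_0$, by Theorems~\ref{t:ex} and~\ref{t:W}.

For $R\ge\Rc$, \eqref{e:Phi} and \eqref{e:id} show that $E^\star(R)=\Phi_{B_R}(\delta)$. If $B>B_R$, then $\overline W=\infty$ by Theorem~\ref{t:W}. If $B\le B_R$, then $\beta\le\Phi_B(\delta)\le\Phi_{B_R}(\delta)$. This proves (a). For (b), let $B\uparrow B_R$ in Theorems~\ref{t:as}(c) and~\ref{t:W}.

For $R>R^\dagger$ we have $\delta<\alpha_R$, so $E^\star(R)$ lies on the tangent to the strictly convex function $D$ at $\alpha_R$. It is therefore less than $D(\delta)$. Finally, $\theta_R\to\frac12$ and $B_R\to R_0$ as $R\uparrow R_0$.
\end{proof}

\section{The Link of the Cart--Stick Balancer}

The control experiment in~\cite{KHH} uses a BSC with $p=0.01$. For this channel $\Rc\approx0.559$, $R^\dagger\approx0.698$ and $R_0\approx0.738$. Table~\ref{tab} evaluates our formulas at two rates used there and at one rate near $R_0$.

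\begin{table}[h]
\caption{Anytime exponents on the BSC with $p=0.01$}
\label{tab}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Rate $R$ & $0.2$ & $0.5$ & $0.73$\\ \hline
Guarantee $E_J(R_0,R)$ of \cite{KHH} & $0.538$ & $0.238$ & $0.022$\\
Almost-sure exponent at $B=R_0$ & $0.566$ & $0.238$ & $0.029$\\
Best at finite mean, $E^\star(R)$ & $0.566$ & $0.238$ & $0.043$\\
Gallager's exponent $E_G(R)$ & $0.538$ & $0.238$ & $0.051$\\ \hline
\end{tabular}
\end{table}

At rate $0.2$ the decoder of~\cite{KHH} is more reliable than was guaranteed. At rate $0.5$ the guarantee is exact, and no bias improves on it. At rate $0.73$ the guarantee can be nearly doubled, but $E_G$ cannot be reached at finite mean computation.

\section{Discussion}

On the BSC, the gap between $E_J$ and the ML guarantees has two parts. Up to the rate $R^\dagger$, it can be closed by a sharper analysis and a suitable bias. Between $R^\dagger$ and $R_0$, some of it is unavoidable for the stack algorithm at finite mean computation. This limit concerns the LTI ensemble and the Fano metric with a fixed bias. It does not apply to other metrics or to decoders that violate \eqref{e:dec}.

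Two cases remain open. For $B<R_0$ and $p*\gamma^*<\delta$, we know the ensemble-average exponent but only bound the exponent of an individual code. For MBIOS channels other than the BSC, we have proved only Theorem~\ref{t:ex}. In both cases, the dominant error event may build up many incorrect paths during the burst and keep only a few of them afterwards. A construction that follows one path block by block does not capture such events.

\begin{thebibliography}{99}
\bibitem{SM} A.~Sahai and S.~Mitter, ``The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part~I: Scalar systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{Schulman} L.~J. Schulman, ``Coding for interactive communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{SH} R.~T. Sukhavasi and B.~Hassibi, ``Linear time-invariant anytime codes for control over noisy channels,'' \emph{IEEE Trans. Autom. Control}, vol.~61, 2016.
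\bibitem{KHH} A.~Khina, W.~Halbawi, and B.~Hassibi, ``(Almost) practical tree codes,'' arXiv:1606.02463, 2016.
\bibitem{JelBook} F.~Jelinek, \emph{Probabilistic Information Theory}. McGraw-Hill, 1968.
\bibitem{Jel74} F.~Jelinek, ``Upper bounds on sequential decoding performance parameters,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, 1974.
\bibitem{JZ} R.~Johannesson and K.~Sh. Zigangirov, \emph{Fundamentals of Convolutional Coding}. IEEE Press, 1999.
\bibitem{SP} A.~Sahai and H.~Palaiyanur, ``A simple encoding and decoding strategy for stabilization over discrete memoryless channels,'' in \emph{Proc. Allerton Conf.}, 2005.
\bibitem{PS} H.~Palaiyanur and A.~Sahai, ``Sequential decoding for lossless streaming source coding with side information,'' arXiv:cs/0703120, 2007.
\bibitem{Gal73} R.~G. Gallager, ``The random coding bound is tight for the average code,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.
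\bibitem{JB} I.~M. Jacobs and E.~R. Berlekamp, ``A lower bound to the distribution of computation for sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~13, 1967.
\bibitem{Arikan} E.~Ar{\i}kan, ``An upper bound on the cutoff rate of sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, 1988.
\bibitem{GalBook} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{BF} A.~Barg and G.~D. Forney, Jr., ``Random codes: Minimum distances and error exponents,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{LPP} R.~Lyons, R.~Pemantle, and Y.~Peres, ``Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes,'' \emph{Ann. Probab.}, vol.~23, 1995.
\bibitem{Geist} J.~M. Geist, ``Search properties of some sequential decoding algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.
\bibitem{ILL} R.~Impagliazzo, L.~A. Levin, and M.~Luby, ``Pseudo-random generation from one-way functions,'' in \emph{Proc. ACM STOC}, 1989.
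\end{thebibliography}

\end{document}
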